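# SHORT PROOFS FOR ARC-GV AND THE MINIMUM MARGIN BOUND

Claude

*Autonomous unpublished manuscript*

## Abstract

Breiman's study of prediction games rests on two theorems. One says that the arc-gv algorithm drives the largest weighted error on the training set down to the value of the game. The other bounds the generalization error of any combination of predictors in terms of that largest error. We give short, self-contained proofs of both from one elementary inequality. Convergence follows by tracking a single exponential loss, whose level is fixed just below the limit superior of the errors. The bound follows by comparing a test instance directly with the training instances, with no threshold between them. It comes out with the constant 8 reduced to 2 and without the original lower limit on the gap.

## 1. Introduction

A weighted vote of simple classifiers often predicts much better than any one of them. One way to assess such a vote is by its performance on the training instance it finds hardest.

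Fix classifiers $h_1,\dots,h_M$, with any number of class labels, and a training set $T$ of instances $\mathbf z_n=(y_n,\mathbf x_n)$, $n=1,\dots,N$. For $\mathbf z=(y,\mathbf x)$, let $l_m(\mathbf z)$ be 1 if $h_m(\mathbf x)\ne y$ and 0 otherwise. For a vector $\mathbf b$ of non-negative weights, put

$$|\mathbf b|=\sum_m b_m,\qquad er(\mathbf z,\mathbf b)=\sum_m b_m l_m(\mathbf z).$$

The letter $\mathbf c$ is reserved for weights summing to one, and

$$top(\mathbf c)=\max_n er(\mathbf z_n,\mathbf c).$$

With two classes, the minimum margin on $T$ is $1-2\,top(\mathbf c)$. Logarithms are natural.

Breiman [1999] answered two questions about this quantity: *can adaptive reweighting minimize $top(\mathbf c)$, and what does a small $top(\mathbf c)$ guarantee on new data?* The answers are his Theorems 5.2 and 6.1. His argument about margins depends on both, so we prove both.

### 1.1 Background

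Breiman's convergence proof uses an exponential loss centered at the current value of $top$. This center moves at every step, and not monotonically. Controlling it takes a summation by parts, a subsequence, and two counting arguments.

Meir and Rätsch [2003] gave a simple proof for a variant of arc-gv. As we recall it, the variant uses the best value of $top$ so far, which makes the center monotone. Rudin, Schapire and Daubechies [2007] obtained a convergence rate in the separable case, with no cap on the step size, through recursive estimates for a smooth margin function.

Breiman's generalization bound builds on Schapire et al. [1998], who replace a vote by a small random committee drawn from its weights. A threshold is placed between the training errors and the test error, and the committee's deviation is estimated on each side. Since the threshold depends on the data, it is rounded to a grid and included in a union bound. Gao and Zhou [2013] follow the same plan. Langford, Seeger and Megiddo [2001] and Biggs, Zantedeschi and Guedj [2022] derive related bounds from the PAC-Bayes theorem.

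The sharp order for finite classes was found by Larsen and Schalburg [2025], who combine committees with Rademacher contraction. Høgsgaard [2026] has a short proof of the sharp minimum margin bound for VC classes. It uses a ghost sample, the Rademacher bound for VC classes, and Sauer's lemma. Both results have unspecified constants.

### 1.2 Outline of Results

Section 2 proves the two small facts we need. No outside result is used beyond Markov's inequality and the union bound. In particular, the minimax theorem is not assumed.

Section 3 proves convergence of the whole sequence of values of $top$ under Breiman's unmodified update. The loss is centered at a constant, so there is no moving center to control.

Section 4 proves the generalization bound. We keep the random committee, but ask only whether it makes more errors at the test instance than at every training instance. This removes the intermediate threshold, the grid, the rounding error, and one of the two deviation estimates.

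Section 5 has closing remarks. A refinement to the sharp order, which the two main proofs do not need, is proved in the Appendix.

## 2. The Game and an Inequality

**Definition 2.1** *The value of the prediction game is $\phi^*=\min_{\mathbf c}top(\mathbf c)$.*

Let $Q$ be any probability on the training instances. An average lies between the minimum and the maximum, so for every $\mathbf c$,

$$\min_m E_Q l_m\le\sum_m c_mE_Ql_m=E_Q\,er(\mathbf z,\mathbf c)\le top(\mathbf c).$$

Therefore

$$\min_m E_Q l_m\le\phi^*. \tag{2.1}$$

The other fact is a special case of the lemma of Hoeffding [1963]. A version of it also appears in Breiman's Appendix C.

**Proposition 2.2** *If $a\ge0$, $|X|\le1$ and $EX\le-a$, then $Ee^{aX}\le e^{-a^2/2}$.*

**Proof.** By convexity, $e^{ax}\le\cosh a+x\sinh a$ for $|x|\le1$. Hence $Ee^{aX}\le\cosh a-a\sinh a$. The right side equals 1 at $a=0$ and has derivative $-a\cosh a\le-a$. So it is at most $1-a^2/2\le e^{-a^2/2}$. ∎

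## 3. Convergence of Arc-gv

Start from any non-negative $\mathbf b^{(1)}\ne0$. Write $\mathbf c^{(k)}=\mathbf b^{(k)}/|\mathbf b^{(k)}|$ and $t_k=top(\mathbf c^{(k)})$.

**Definition 3.1** (Breiman [1999]) *Step $k$ of arc-gv is the following, with ties broken arbitrarily.*

*i) Give $\mathbf z_n$ a probability $Q_k(\mathbf z_n)$ proportional to $\exp(er(\mathbf z_n,\mathbf b^{(k)}))$. Choose $m_k$ to minimize $E_{Q_k}l_m$.*

*ii) Choose $\Delta_k\in[0,1]$ to minimize*

$$\Theta_k(\Delta)=E_{Q_k}\exp(\Delta(l_{m_k}-t_k)).$$

*iii) Stop if $\Delta_k=0$. If not, form $\mathbf b^{(k+1)}$ by adding $\Delta_k$ to coordinate $m_k$.*

**Comment.** Breiman's formula for $Q_k$ has an extra factor $\exp(-t_k|\mathbf b^{(k)}|)$, which cancels on normalizing. He starts at $\mathbf b=0$, where $top$ is undefined. Whatever positive weight is given to the first predictor, Definition 3.1 covers the run from there on.

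**Theorem 3.2** (Breiman's Theorem 5.2) *Either arc-gv stops at some step $k$, and then $t_k=\phi^*$, or it runs forever and $t_k\to\phi^*$.*

**Proof.** Put $u_k=t_k-\phi^*\in[0,1]$. By (2.1), the variable $l_{m_k}-t_k\in[-1,1]$ has $Q_k$-mean at most $-u_k$. Since $u_k$ is an allowed step size, Proposition 2.2 gives

$$\Theta_k(\Delta_k)\le\Theta_k(u_k)\le e^{-u_k^2/2}. \tag{3.1}$$

If the algorithm stops, the left side is 1, so $u_k=0$.

Suppose it runs forever and $u=\limsup u_k>0$. The function $x-x^2/4$ is continuous and increasing on $[0,1]$, so

$$\limsup\,(t_k-u_k^2/4)=\phi^*+u-u^2/4<\phi^*+u=\limsup t_k .$$

Fix $\phi$ strictly between these two limits. Then $t_k>\phi$ infinitely often, while $t_k-\phi\le u_k^2/4$ for all large $k$. Consider the loss

$$g_k=\sum_n\exp\big(er(\mathbf z_n,\mathbf b^{(k)})-\phi|\mathbf b^{(k)}|\big).$$

Its terms are proportional to $Q_k$. By (3.1) and $0\le\Delta_k\le1$, for all large $k$,

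$$\frac{g_{k+1}}{g_k}=E_{Q_k}e^{\Delta_k(l_{m_k}-\phi)}=\Theta_k(\Delta_k)\,e^{\Delta_k(t_k-\phi)}\le e^{-u_k^2/4}.$$

Since $u>0$, the series $\sum u_k^2$ diverges, so $g_k\to0$. But the largest term of $g_k$ is $\exp(|\mathbf b^{(k)}|(t_k-\phi))$, which exceeds 1 infinitely often. This contradiction shows that $u=0$. ∎

## 4. Bounding the Generalization Error

Now let $\mathbf z_1,\dots,\mathbf z_N$ and $\mathbf Z$ be independent, with a common distribution. We write $P$ for probability over $\mathbf Z$ with $T$ fixed, and $\tilde P$ for probability over $T$. Fix $0<\delta<1$.

### 4.1 The Bound in Terms of Top(c)

**Theorem 4.1** *With $\tilde P$ probability at least $1-\delta$, the inequality*

$$P\big(er(\mathbf Z,\mathbf c)\ge top(\mathbf c)+\Delta\big)\le R\Big(1+\log\frac{2N}{R}\Big)+\frac{\log(1/\delta)}{N} \tag{4.1}$$

*holds simultaneously for all $\mathbf c$, all $\Delta>0$, and all $R$ with*

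$$\frac{2\log(2M)}{N\Delta^2}\le R\le2N .$$

**Proof.** A *committee of size $K\ge1$* is a list $m_1,\dots,m_K$ of indices, repeats allowed. Its error count is $L=l_{m_1}+\dots+l_{m_K}$. Call $\mathbf z$ a *record* for the committee if $L(\mathbf z)>L(\mathbf z_n)$ for every $n$. Put

$$\varepsilon_K=\frac{K\log(2M)+\log(1/\delta)}{N}.$$

*i) Records are rare.* We claim that, with $\tilde P$ probability at least $1-\delta$, every committee of every size $K$ satisfies

$$P(\mathbf Z\text{ is a record})\le\varepsilon_K. \tag{4.2}$$

Fix a committee. We may assume $\varepsilon_K<1$. Let $j$ be the largest integer with $P(L(\mathbf Z)\ge j)>\varepsilon_K$. If some $L(\mathbf z_n)\ge j$, then every record has $L\ge j+1$, and (4.2) holds. So (4.2) fails with probability at most $(1-\varepsilon_K)^N\le\delta(2M)^{-K}$. Summing over the $M^K$ committees of size $K$, and then over $K$, proves the claim.

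*ii) A bad instance is usually a record.* Fix a training set for which the claim holds. Given $\mathbf c$ and $\Delta$, let

$$B=\{\mathbf z: er(\mathbf z,\mathbf c)\ge top(\mathbf c)+\Delta\}.$$

Draw $m_1,\dots,m_K$ independently from the distribution $\mathbf c$. For fixed $\mathbf z\in B$ and $n$, the difference $L(\mathbf z_n)-L(\mathbf z)$ is a sum of $K$ independent terms in $[-1,1]$, each with mean at most $-\Delta$. By Markov's inequality and Proposition 2.2, it is non-negative with probability at most

$$Ee^{\Delta(L(\mathbf z_n)-L(\mathbf z))}\le e^{-K\Delta^2/2}. \tag{4.3}$$

So each $\mathbf z\in B$ is a record for the random committee with probability at least $1-Ne^{-K\Delta^2/2}$. Averaging (4.2) over the committee gives $P(B)(1-Ne^{-K\Delta^2/2})\le\varepsilon_K$. Hence

$$P(B)\le Ne^{-K\Delta^2/2}+\varepsilon_K\qquad\text{for every }K\ge1. \tag{4.4}$$

*iii) Choice of $K$.* If $\Delta>1$ then $B$ is empty, and if $R\ge1$ the right side of (4.1) is at least 1. Otherwise take

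$$K=\Big\lceil\frac{2}{\Delta^2}\log\frac NR\Big\rceil\le\frac{2}{\Delta^2}\log\frac{2N}{R},$$

where the inequality uses $(2/\Delta^2)\log2\ge1$. Then $Ne^{-K\Delta^2/2}\le R$ and $K\log(2M)/N\le R\log(2N/R)$. Substituting in (4.4) gives (4.1). ∎

**Comments.** i) Taking $R=8\log(2M)/(N\Delta^2)$ gives Breiman's Theorem 6.1. His condition $\Delta\ge\sqrt{8/M}$ is not needed, and his last term $\log(M/\delta)/N$ is reduced to $\log(1/\delta)/N$. Both costs came from the grid. Theorem 4.1 also allows an $R$ four times smaller.

ii) The technical report misplaces a parenthesis in that last term and leaves the condition $R\le2N$ unstated. Some such condition is necessary, since the right side is negative for large $R$. We follow the standard statement of Breiman's theorem, as given by Gao and Zhou [2013, Theorem 2].

iii) The plurality vote can be wrong at $\mathbf z$ only if $er(\mathbf z,\mathbf c)\ge1/2$. So when $top(\mathbf c)<1/2$, the choice $\Delta=1/2-top(\mathbf c)$ turns (4.1) into a bound on the generalization error.

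### 4.2 The Sharp Order

The factor $N$ inside the logarithm in (4.1) arises because a record must beat every training instance. Allowing a few exceptions removes it.

**Theorem 4.2** *With $\tilde P$ probability at least $1-\delta$, for all $\mathbf c$ and all $\Delta>0$ such that $R=2\log(2M)/(N\Delta^2)\le1$,*

$$P\big(er(\mathbf Z,\mathbf c)\ge top(\mathbf c)+\Delta\big)\le8R\Big(1+\log\frac1R\Big)+\frac{4\log(1/\delta)}{N}. \tag{4.5}$$

**Proof.** See the Appendix.

This recovers, with explicit constants, the case of Larsen and Schalburg [2025] in which no training instance violates the margin. The order of the bound is theirs.

## 5. Remarks

The ingredients are old. The exponential loss at a fixed level is Breiman's Type I criterion, and it also underlies the margin estimates of Schapire et al. [1998] and Rätsch and Warmuth [2005]. Random committees come from Schapire et al., whose multiclass argument also applies a tail bound to a difference, there between two labels. The weights $2^{-K}$ are Breiman's. For a single committee, (4.2) is the tolerance limit of Wilks [1941].

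The simplification comes from two choices. The first is to fix the level of the loss just under $\limsup t_k$. The second is to let each committee's own sample maximum serve as its threshold.

The proof of Theorem 3.2 uses only that $\min_mE_{Q_k}l_m\le\phi^*\le t_k$. By (2.1), the same inequalities hold with $v=\sup_Q\min_mE_Ql_m$ in place of $\phi^*$. So $t_k$ also reaches or tends to $v$, and $v=\phi^*$. The minimax theorem for this game is thus a by-product, as it is for the reweighting scheme of Freund and Schapire [1996].

We do not obtain a convergence rate for arc-gv, or bounds for infinite classes of predictors. Neither is part of Breiman's two theorems. For these, see Rudin et al. [2007] and Høgsgaard [2026].

## Appendix: The Bound of Sharp Order

**Proof of Theorem 4.2.** Keep $L$, $\varepsilon_K$ and $B$ from Section 4.1. Call $\mathbf z$ a *near-record* for a committee of size $K$ if fewer than $N\varepsilon_K$ indices $n$ have $L(\mathbf z_n)\ge L(\mathbf z)$.

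*i)* We claim that, with $\tilde P$ probability at least $1-\delta$, every committee of every size $K$ satisfies

$$P(\mathbf Z\text{ is a near-record})\le4\varepsilon_K. \tag{A.1}$$

Fix a committee. We may assume $4\varepsilon_K<1$. Let $j$ be the largest integer with $p=P(L(\mathbf Z)\ge j)>4\varepsilon_K$, and let $S$ count the indices $n$ with $L(\mathbf z_n)\ge j$. If $S\ge N\varepsilon_K$, then every near-record has $L\ge j+1$, and (A.1) holds. Since $S$ is binomial and $1-1/e>1/2$,

$$\tilde P(S<N\varepsilon_K)\le e^{N\varepsilon_K}Ee^{-S}\le e^{N\varepsilon_K}(1-p/2)^N\le e^{-N\varepsilon_K}=\delta(2M)^{-K}.$$

Summing over all committees proves the claim.

*ii)* Fix a training set for which the claim holds, and draw the committee from $\mathbf c$. For $\mathbf z\in B$, (4.3) shows that the expected number of $n$ with $L(\mathbf z_n)\ge L(\mathbf z)$ is at most $Ne^{-K\Delta^2/2}$. By Markov's inequality, $\mathbf z$ fails to be a near-record with probability at most $e^{-K\Delta^2/2}/\varepsilon_K$. Averaging (A.1) over the committee gives

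$$P(B)\le e^{-K\Delta^2/2}/\varepsilon_K+4\varepsilon_K. \tag{A.2}$$

*iii)* We may assume $\Delta\le1$. Take

$$K=\Big\lceil\frac{2}{\Delta^2}\Big(1+2\log\frac1R\Big)\Big\rceil\le\frac{2}{\Delta^2}\Big(\frac32+2\log\frac1R\Big).$$

Then $e^{-K\Delta^2/2}\le R^2$ and

$$R\le\varepsilon_K\le R\Big(\frac32+2\log\frac1R\Big)+\frac{\log(1/\delta)}N .$$

So (A.2) gives $P(B)\le R(7+8\log(1/R))+4\log(1/\delta)/N$, which implies (4.5). ∎
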